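\documentclass[10pt,a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}

\title{A Single Short Proof of the Global Optimality Conditions for Quartically-Regularized Cubic Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Third-order adaptive regularization methods compute their steps from a cubic polynomial with a quartic regularization term. Cartis and Zhu proved, by separate arguments, that one matrix inequality is necessary and another is sufficient for a stationary point of this polynomial to be a global minimizer. We obtain both, with the same constants and in the same generality, by finding the vertex of one parabola. Its height gives an exact test for global optimality along a line, and the two matrix inequalities come from its immediate upper and lower bounds. The proof has no case distinction, and the only estimate it uses is the definition of the tensor norm. We also recover the coincidence of the two conditions under large regularization, and check that both are sharp.
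\end{abstract}

\section{Introduction and Problem Set-up}

Adaptive regularization methods of order $p$ (AR$p$) minimize a smooth function $f:\R^n\to\R$ through a sequence of regularized Taylor models. Their worst-case evaluation complexity improves as $p$ grows \cite{BGMST,CGT}, but the models become harder to minimize. For $p=3$ the model is
\begin{equation}\tag{AR3 Model}\label{model}
m_3(s)=\underbrace{f_0+g^Ts+\frac12H[s]^2+\frac16T[s]^3}_{=:T_3(s)}+\frac{\sigma}{4}\|s\|_W^4,\qquad s\in\R^n.
\end{equation}
Here $f_0\in\R$, $g\in\R^n$, $H$ is a symmetric matrix, $T$ is a symmetric third-order tensor, $\sigma>0$, and $\|v\|_W^2=v^TWv$ for a symmetric positive-definite matrix $W$. Brackets denote contraction, so $H[v]^2=v^THv$ and $T[s]$ is a symmetric matrix. No convexity is assumed.

When $T=0$, the global minimizers are the stationary points that satisfy one matrix inequality \cite[Thm 8.2.8]{CGT}. Convex third-order models were treated by Nesterov \cite{Nes}, and sum-of-squares (SoS) convex ones by Ahmadi, Chaudhry and Zhang \cite{ACZ}. For the general model, the main result of Cartis and Zhu \cite[Thms 2.1 and 2.2]{CZ} is a pair of matrix inequalities, one necessary and one sufficient for global optimality. Their later papers \cite{CZ2,CZ3} construct SoS certificates for large $\sigma$. The first of these quotes the pair from \cite{CZ} and proves a different sufficient condition. We know of no proof of the pair other than the original one.

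That proof starts from a multivariate expansion and then divides into three arguments. For necessity, directions tangent to the sphere through the stationary point are treated by a small-step limit, and all other directions by a second intersection with that sphere. For sufficiency, the tensor term is bounded first. The step length is then compared with the norms of its two endpoints, and a square is completed in one of those norms.

We minimize exactly along each line first, and estimate the tensor last. This has the following consequences.
\begin{enumerate}
\item One scalar computation (Lemma~\ref{line}) replaces all three arguments. The necessary condition (Theorem~\ref{nec}) and the sufficient condition (Theorem~\ref{suf}) each follow in one line.
\item The computation loses nothing. It gives a criterion that is both necessary and sufficient for every $\sigma>0$, and shows which terms cause the gap between the two matrix conditions.
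\end{enumerate}

The ingredients have precedents. Qi, Wan and Yang \cite{QWY} studied global optimality of quartic polynomials along lines through a critical point. Zhang, Milzarek, Wen and Yin \cite[Thm 2.3]{ZMWY} reduced global optimality for a quartic problem on the sphere to the nonnegativity of a quadratic for each great circle. The case $n=1$ of our lemma is in \cite[Sec.~3]{CZ}. The reflected point that appears in it is the second intersection mentioned above, familiar from trust-region theory \cite[Thm 4.1]{NW}. Our contribution is the observation that the exact test on a line, written in terms of this point, contains both theorems. None of the cited results is used in the proofs.

Section~\ref{sec:main} proves the two conditions and their coincidence for large $\sigma$. Section~\ref{sec:special} treats special cases and sharpness, and Section~\ref{sec:end} concludes. The algorithms of \cite{CZ} are not considered here.

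\section{Global Optimality Conditions from a Single Parabola}\label{sec:main}

We call $d\in\R^n$ a \emph{unit vector} if $\|d\|_W=1$. Throughout, $s_*$ is the point being tested, and
\[
r:=\|s_*\|_W,\qquad A:=H+\frac23T[s_*]+\sigma r^2W .
\]
The point $s_*$ is \emph{stationary} if $\nabla m_3(s_*)=0$, that is, if
\begin{equation}\label{stat}
\Big(H+\frac12T[s_*]+\sigma r^2W\Big)s_*=-g .
\end{equation}

\subsection{The Necessary Condition}

Both theorems rest on the following lemma.

\begin{lemma}[Exact Global Condition]\label{line}
For a unit vector $d$, let $u_d:=s_*-2(d^TWs_*)\,d$. Then $\|u_d\|_W=r$. A stationary point $s_*$ is a global minimizer of $m_3$ if and only if
\begin{equation}\label{mu}
\mu(d):=A[d]^2+\frac13T[u_d][d]^2-\frac{(T[d]^3)^2}{18\sigma}\ \ge\ 0\qquad\text{for every unit vector }d.
\end{equation}
\end{lemma}

\begin{proof}
Put $a=d^TWs_*$ and $\tau=T[d]^3$. For $t\in\R$ we have $\|s_*+td\|_W^2=r^2+t(t+2a)$. Taking $t=-2a$ gives $\|u_d\|_W=r$, and squaring gives
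\[
\|s_*+td\|_W^4=r^4+4ar^2t+t^2\big[2r^2+(t+2a)^2\big].
\]
By stationarity, $m_3(s_*+td)$ has no term linear in $t$. Hence
\begin{equation}\label{q}
m_3(s_*+td)-m_3(s_*)=\frac{t^2}{2}\,q(t),\qquad
q(t):=H[d]^2+T[s_*][d]^2+\sigma r^2+\frac{\tau}{3}t+\frac{\sigma}{2}(t+2a)^2 .
\end{equation}
The parabola $q$ has its vertex at $t=-2a-\tau/(3\sigma)$, so
\begin{equation}\label{vertex}
\min_{t\in\R}q(t)=H[d]^2+T[s_*][d]^2+\sigma r^2-\frac23a\tau-\frac{\tau^2}{18\sigma}=\mu(d),
\end{equation}
where the last equality uses $T[u_d][d]^2=T[s_*][d]^2-2a\tau$. As $q$ is continuous, $t^2q(t)\ge0$ for all $t$ exactly when $\mu(d)\ge0$. The lines $s_*+\R d$ cover $\R^n$, which finishes the proof.
\end{proof}

\begin{definition}[Weighted Tensor Norm, as in \cite{CZ}]\label{norm}
$\Lambda_W$ is the least constant such that
\[
\big|T[u][v]^2\big|\le\Lambda_W\|u\|_W\|v\|_W^2\qquad\text{for all }u,v\in\R^n.
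\]
In particular, $|T[u_d][d]^2|\le\Lambda_Wr$ and $|T[d]^3|\le\Lambda_W$ for every unit vector $d$.
\end{definition}

\begin{theorem}[Necessary Condition; {\cite[Thm 2.1]{CZ}}]\label{nec}
Every global minimizer $s_*$ of $m_3$ satisfies \eqref{stat} and
\begin{equation}\tag{N}\label{N}
H+\frac23T[s_*]+\sigma\|s_*\|_W^2W+\frac{\Lambda_W}{3}\|s_*\|_WW\succeq0 .
\end{equation}
\end{theorem}

\begin{proof}
A minimizer is stationary, so Lemma~\ref{line} gives $0\le\mu(d)\le A[d]^2+\frac13\Lambda_Wr$ for every unit vector $d$.
\end{proof}

\subsection{The Sufficient Condition}

\begin{theorem}[Sufficient Condition; {\cite[Thm 2.2]{CZ}}]\label{suf}
A point $s_*$ is a global minimizer of $m_3$ whenever it satisfies \eqref{stat} and
\begin{equation}\tag{S}\label{S}
H+\frac23T[s_*]+\sigma\|s_*\|_W^2W-\frac{\Lambda_W}{3}\|s_*\|_WW-\frac{\Lambda_W^2}{18\sigma}W\succeq0 .
\end{equation}
\end{theorem}

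\begin{proof}
For every unit vector $d$ we have $\mu(d)\ge A[d]^2-\frac13\Lambda_Wr-\frac{\Lambda_W^2}{18\sigma}\ge0$, so Lemma~\ref{line} applies.
\end{proof}

This completes the proof of the main result. The rest of the paper records consequences.

\begin{remark}[Local Optimality and Descent]
By \eqref{q}, $\nabla^2m_3(s_*)[d]^2=q(0)\ge\mu(d)$. So at a stationary point, \eqref{mu} and \eqref{S} each imply that the Hessian is positive semidefinite. If instead $\mu(d)<0$, every nonzero $t$ strictly between the two roots of $q$ gives $m_3(s_*+td)<m_3(s_*)$.
\end{remark}

\subsection{The Gap Between the Two Conditions}

The gap between \eqref{N} and \eqref{S} comes entirely from replacing the last two terms of \eqref{mu} by bounds that do not depend on $d$. Cartis and Zhu show that the conditions are equivalent for large $\sigma$ \cite[Lemma 2.2 and Thm 2.3]{CZ}. At their thresholds, both conditions in fact hold. Let
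\[
\lambda:=\max\{0,\,-\lambda_{\min}(H)/\lambda_{\min}(W)\},\qquad\text{so that}\quad H\succeq-\lambda W .
\]

\begin{lemma}\label{large}
Let $s_*\neq0$ be stationary, with $\sigma r^2\ge3\lambda$ and $\sigma r\ge7\Lambda_W$. Then \eqref{N} and \eqref{S} both hold, and $s_*$ is the unique global minimizer of $m_3$.
\end{lemma}

\begin{proof}
Since $T[s_*]\succeq-\Lambda_WrW$, the matrix in \eqref{S} is bounded below by
\[
\Big(\sigma r^2-\lambda-\Lambda_Wr-\frac{\Lambda_W^2}{18\sigma}\Big)W
\succeq\Big(1-\frac13-\frac17-\frac1{882}\Big)\sigma r^2W\succ0 .
\]
This gives \eqref{S}, and therefore \eqref{N}. It also gives $\mu(d)>0$ for every unit vector $d$, so uniqueness follows from \eqref{q} and \eqref{vertex}.
\end{proof}

To remove $r$ from the threshold, we measure gradients in the dual norm $\|y\|_{W^{-1}}=(y^TW^{-1}y)^{1/2}$.

\begin{theorem}[Large Regularization]\label{coincide}
Let $s_*$ be stationary, with $\|\nabla T_3(s_*)\|_{W^{-1}}\ge\epsilon>0$. Then $r\ge(\epsilon/\sigma)^{1/3}$. If also
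\begin{equation}\label{threshold}
\sigma\ge\max\big\{(3\lambda)^3\epsilon^{-2},\ (7\Lambda_W)^{3/2}\epsilon^{-1/2}\big\},
\end{equation}
then \eqref{N} and \eqref{S} both hold, and $s_*$ is the unique global minimizer of $m_3$.
\end{theorem}

\begin{proof}
Stationarity says that $\nabla T_3(s_*)=-\sigma r^2Ws_*$. This vector has dual norm $\sigma r^3$, so $\sigma r^3\ge\epsilon$. With \eqref{threshold} we get $\sigma r^2\ge\sigma^{1/3}\epsilon^{2/3}\ge3\lambda$ and $\sigma r\ge\sigma^{2/3}\epsilon^{1/3}\ge7\Lambda_W$, and Lemma~\ref{large} applies.
\end{proof}

\begin{remark}[Choice of Norm]
In \cite[Thm 2.3]{CZ} the gradient is measured in the Euclidean norm. Theorem~\ref{coincide} implies that version whenever $W\preceq I$, which includes the standard case $W=I$. For general $W$, it implies that version with $\epsilon/\sqrt{\lambda_{\max}(W)}$ in place of $\epsilon$ in the bounds on $r$ and $\sigma$.

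Some such adjustment is needed. Take $n=1$, $g=\frac12$, $H=0$, $T=10^{12}$, $W=10^8$, $\sigma=100$ and $\epsilon=\frac12$. Then $\Lambda_W=1$, \eqref{threshold} holds, and $s_*=-10^{-6}$ is stationary with $|\nabla T_3(s_*)|=1>\epsilon$. However, $r=10^{-2}<(\epsilon/\sigma)^{1/3}$. Moreover \eqref{N} holds and \eqref{S} fails, since their left-hand sides are $W/150$ and $-W/1800$. This issue does not affect Theorems~\ref{nec} and~\ref{suf}.
\end{remark}

\section{Special Cases and Sharpness}\label{sec:special}

\subsection{Tensors for Which the Exact Condition Is a Matrix Inequality}

Suppose that $T[v]^3=(c^Tv)\|v\|_W^2$ for some $c\in\R^n$. For $W=I$, this class is shown in \cite{CZ2} to have SoS certificates for every $\sigma>0$. In the notation of the proof of Lemma~\ref{line}, $\tau=c^Td$ and $T[s_*][d]^2=\frac13c^Ts_*+\frac23a\tau$. The terms in $a\tau$ cancel in \eqref{vertex}, so a stationary point is a global minimizer if and only if
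\begin{equation}\label{trace}
H+\Big(\sigma r^2+\frac13c^Ts_*\Big)W-\frac{cc^T}{18\sigma}\succeq0 .
\end{equation}
For $c=0$ this is the classical condition \cite[Thm 8.2.8]{CGT}. For $n=1$, $W=1$ and $c=T$ it is the univariate condition of \cite[Sec.~3]{CZ}. In that case, if $Ts_*\ge0$, the left-hand sides of \eqref{trace} and \eqref{S} are equal. This confirms the sharpness of \eqref{S} noted in \cite[Remark 2.2]{CZ}.

\subsection{A Tensor for Which the Necessary Condition Is Attained}

Fix any $\Lambda,r,\sigma>0$. Let $n=2$ and $W=I$, and identify $\R^2$ with $\mathbb C$. Take $s_*=r$ and $T[u][v][w]=-\Lambda\operatorname{Re}(uvw)$, so that $\Lambda_W=\Lambda$. Choose $H$ so that the matrix in \eqref{N} is
\[
A+\frac{\Lambda r}{3}I=\operatorname{diag}(K,0),\qquad K:=\frac{8\Lambda r}{3}+\frac{\Lambda^2}{2\sigma},
\]
and define $g$ by \eqref{stat}. For $d=e^{i\theta}$ we have $u_d=-re^{2i\theta}$, and hence
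\[
\mu(d)=K\cos^2\theta-\frac{\Lambda r}{3}(1-\cos4\theta)-\frac{\Lambda^2}{18\sigma}\cos^23\theta\ \ge\ 0 ,
\]
because $1-\cos4\theta\le8\cos^2\theta$ and $|\cos3\theta|\le3|\cos\theta|$. Thus $s_*$ is a global minimizer at which the matrix in \eqref{N} is singular. The term $\Lambda_Wr/3$ in \eqref{N} therefore cannot be lowered for any positive values of $\Lambda_W$, $r$ and $\sigma$.

\section{Conclusions}\label{sec:end}

Along a line through a stationary point, the increment of $m_3$ is $t^2/2$ times a parabola with least value $\mu(d)$. Global optimality means that $\mu\ge0$. Bounding $\mu$ from above gives the necessary condition of Cartis and Zhu, and bounding it from below gives their sufficient condition. The exact test \eqref{mu} ranges over all directions, and we do not claim that it can be checked efficiently for a general tensor. For structured tensors, better bounds on its last two terms translate directly into better matrix conditions, as \eqref{trace} illustrates.

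\begin{thebibliography}{10}\small

\bibitem{ACZ} A.~A. Ahmadi, A.~Chaudhry and J.~Zhang. Higher-order Newton methods with polynomial work per iteration. \emph{Adv. Math.} 452:109808, 2024.

\bibitem{BGMST} E.~G. Birgin, J.~L. Gardenghi, J.~M. Mart\'inez, S.~A. Santos and Ph.~L. Toint. Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models. \emph{Math. Program.} 163:359--368, 2017.

\bibitem{CGT} C.~Cartis, N.~I.~M. Gould and Ph.~L. Toint. \emph{Evaluation Complexity of Algorithms for Nonconvex Optimization}. SIAM, 2022.

\bibitem{CZ} C.~Cartis and W.~Zhu. Global optimality characterizations and algorithms for minimizing quartically-regularized third-order Taylor polynomials. arXiv:2504.20259, 2025. Numbering follows the revision of July 2026.

\bibitem{CZ2} C.~Cartis and W.~Zhu. Sufficiently regularized nonnegative quartic polynomials are sum-of-squares. arXiv:2601.20418, 2026.

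\bibitem{CZ3} C.~Cartis and W.~Zhu. When is polynomial optimization SoS-exact? Sufficient regularization and strict Gram representations. arXiv:2611.12697, 2026.

\bibitem{Nes} Yu.~Nesterov. Implementable tensor methods in unconstrained convex optimization. \emph{Math. Program.} 186:157--183, 2021.

\bibitem{NW} J.~Nocedal and S.~J. Wright. \emph{Numerical Optimization}, 2nd edition. Springer, 2006.

\bibitem{QWY} L.~Qi, Z.~Wan and Y.-F. Yang. Global minimization of normal quartic polynomials based on global descent directions. \emph{SIAM J. Optim.} 15(1):275--302, 2004.

\bibitem{ZMWY} H.~Zhang, A.~Milzarek, Z.~Wen and W.~Yin. On the geometric analysis of a quartic-quadratic optimization problem under a spherical constraint. arXiv:1908.00745, 2019.

\end{thebibliography}
\end{document}
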